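# The Optimal Deterministic Complexity of Linearly Constrained Composite Non-convex Problems with a Given Symmetric Regularizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the oracle complexity of linearly constrained composite nonconvex optimization depends on the choice of regularizer, when the matrix inside the regularizer may be arbitrarily ill conditioned. We answer this for deterministic methods and every symmetric norm whose Lipschitz constant is bounded independently of the dimension. The upper and lower bounds differ by one logarithm, and only by a constant when there is no constraint. For the $\ell_p$ norm with $p\ge2$, the order is $\varepsilon^{-2-2p/(3p-2)}$. In particular, the $\ell_\infty$ regularizer costs $\varepsilon^{-8/3}$ oracle calls, whereas an $\ell_1$ regularizer with the same Lipschitz constant costs $\varepsilon^{-3}$. The upper bound holds for every Lipschitz convex regularizer. It comes from an accelerated dual method that reads a row of the matrix when the momentum of its multiplier reaches a threshold.

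## 1. Introduction

We consider the problem studied by Liu, Lin and Xu [1],

$$\min_{x\in\mathbb R^d}\ F_0(x):=f_0(x)+g(\bar Ax+\bar b)\quad\text{s.t.}\quad Ax+b=0,\tag{P}$$

where $\bar A\in\mathbb R^{\bar n\times d}$, $A\in\mathbb R^{n\times d}$, and $f_0$ may be nonconvex.

**Assumption 1.** The following hold with known constants.

- (a) $\nabla f_0$ is $L$-Lipschitz.
- (b) A feasible $x^0$ is given, and $F_0(x^0)-\inf_{\mathbb R^d}F_0\le\Delta$.
- (c) $g:\mathbb R^{\bar n}\to\mathbb R$ is convex and Lipschitz, and $\|\bar A\|\le\Lambda$.
- (d) $A$ has full row rank and singular values in $[\sigma,\kappa\sigma]$. If there is no constraint, we put $\kappa=1$.

The regularizer and the vectors $b,\bar b$ are known to the method. The other data are accessed through

$$\mathrm{ORACLE}(x,y,z)=\big(\nabla f_0(x),\ \bar Ax,\ Ax,\ \bar A^\top y,\ A^\top z\big).$$

Only these calls are counted. This is the oracle of [1], except that computations with the known function $g$ are free.

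In [1], the $\ell_1$ and $\ell_\infty$ regularizers are treated together as polyhedral functions. The resulting bound is $\varepsilon^{-2}\log(1/\varepsilon)$ times a condition number or a Hoffman constant, and neither is bounded under Assumption 1. Smoothing avoids these constants, but it gives the same order $\varepsilon^{-3}$ for every regularizer. This leads to our question:

> *For a given regularizer $g$, what is the complexity of (P) when nothing is assumed about $\bar A$ except its norm? In particular, are $\ell_1$ and $\ell_\infty$ equally hard?*

The answer depends on how fast $g$ varies along vectors spread over many coordinates. For an integer $k\ge1$, define

$$\|y\|_{(k)}:=\max\{\|y\|,\sqrt k\,\|y\|_\infty\},\qquad G_k:=\sup_{y\ne y'}\frac{|g(y)-g(y')|}{\|y-y'\|_{(k)}},\qquad N_g(t):=\min_{k\ge1}\{k+tG_k\}.$$

Thus $G_1$ is the Euclidean Lipschitz constant of $g$.

### 1.1 Algorithm framework

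We first eliminate the constraint. Let $\nu=\min\{1,\varepsilon^2/(8\kappa\sigma\Delta)\}$. A scaled Chebyshev polynomial $q$ of degree $O(\kappa\log(2/\nu))$ satisfies $q(0)=1$ and $|q|\le\nu$ on $[\sigma^2,\kappa^2\sigma^2]$. Put $R=q(A^\top A)$, or $R=I$ if there is no constraint. If $P$ is the orthogonal projector onto $\ker A$, then

$$R=R^\top,\qquad\|R\|\le1,\qquad PR=P,\qquad\|AR\|\le\kappa\sigma\nu.\tag{1.1}$$

Set $f(u)=f_0(x^0+Ru)$, $B=\bar AR$ and $c=\bar Ax^0+\bar b$. We apply inexact proximal gradient steps to

$$F(u):=f(u)+g(Bu+c)=F_0(x^0+Ru).$$

The exact step from $u^j$ is

$$\bar u^{j+1}=\operatorname*{argmin}_u\ \{L\|u-v^j\|^2+g(Bu+c)\},\qquad v^j=u^j-\tfrac1{2L}\nabla f(u^j).\tag{1.2}$$

**Algorithm 1** (inexact proximal gradient method).

1. Set $u^0=0$ and $\rho=\varepsilon/(21L)$.
2. For $j=0,1,\dots$, compute $u^{j+1}$ with $\|u^{j+1}-\bar u^{j+1}\|\le\rho$. Stop when $\|u^{j+1}-u^j\|\le6\rho$.
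3. For the last $j$, compute $u$ with $\|u-\bar u^{j+1}\|\le\delta$. Return $x^0+Ru$.

The new ingredient is the solver for (1.2), given in Section 3.2. It uses the fact that a product of $B^\top$ with a coordinate vector reveals a row of $B$. Reading fewer than $k$ well-chosen rows replaces $G_1$ by $G_k$ in the iteration count.

### 1.2 Contributions

We prove that the deterministic complexity of finding an $(\varepsilon,\varepsilon)$-KKT point of (P), for small $\varepsilon$, is of order

$$\kappa\cdot\frac{L\Delta}{\varepsilon^2}\cdot N_g\!\left(\frac\Lambda\varepsilon\right).$$

The upper bound (Theorem 3.4) holds for every $g$ in Assumption 1. It has an extra logarithm only when a constraint is present. The lower bound (Theorem 3.5) holds for every symmetric norm with $G_1<\infty$ and every deterministic algorithm, with no linear-span restriction. All constants are absolute.

With $M=G_1\Lambda/\varepsilon\ge1$, Corollary 3.6 gives the following orders.

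| Regularizer | Order of $N_g(\Lambda/\varepsilon)$ | Total order in $\varepsilon$ |
|---|---|---|
| $\ell_p$, $1\le p\le2$, with $G_1$ fixed | $M$ | $\varepsilon^{-3}$ |
| $\ell_p$, $2<p<\infty$ | $M^{2p/(3p-2)}$ | $\varepsilon^{-2-2p/(3p-2)}$ |
| $\ell_\infty$ | $M^{2/3}$ | $\varepsilon^{-8/3}$ |
| Sum of the $s$ largest magnitudes | $\min\{M,s^{1/3}M^{2/3}\}$ | $\varepsilon^{-8/3}$ for fixed $s$ |

### 1.3 Notations and definitions

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $g^\star$ is the conjugate of $g$. The vector $z_S$ agrees with $z$ on $S$ and vanishes elsewhere.

A *symmetric norm* is a norm on finitely supported sequences that is invariant under permutations and sign changes. It restricts to every $\mathbb R^{\bar n}$, and its constants $G_k$ are taken over all dimensions. Such a norm is nondecreasing in the magnitude of each coordinate.

**Definition 1.1** ([1]). A point $x$ is an *$\varepsilon$-KKT point* of (P) if $\|Ax+b\|\le\varepsilon$ and

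$$\|\nabla f_0(x)+\bar A^\top z+A^\top\gamma\|\le\varepsilon\quad\text{for some }z\in\partial g(\bar Ax+\bar b)\text{ and some }\gamma.$$

A *$(\delta,\varepsilon)$-KKT point* is a point within distance $\delta$ of an $\varepsilon$-KKT point.

### 1.4 Organization

Section 2 discusses earlier work. Section 3 analyzes the method and states the lower bound, and Section 4 concludes. Appendix A proves the lower bound.

## 2. Related work

The $\varepsilon^{-2}$ rates of [1] and of Zhang and Luo [3] depend on condition numbers or error-bound constants. The lower bound $\Omega(\kappa([\bar A;A])L\Delta\varepsilon^{-2})$ of [2] concerns linear-span methods. Our upper bound complements these results. It is uniform in $\bar A$, while the bounds of [1], where they apply, are better for fixed data as $\varepsilon\to0$.

Without such constants, smoothing and prox-linear methods give the order $\varepsilon^{-3}$, up to logarithms [4, 5]. Matching lower bounds for general nonconvex–concave minimax problems were obtained recently [6, 7]. Those constructions are free to choose the coupling and the dual domain, so they do not determine the complexity for a prescribed regularizer.

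The closest work concerns convex matrix games. Karmarkar, O'Carroll and Sidford [8, 9] solve $\ell_2$–$\ell_1$ games deterministically with $\tilde O(\varepsilon^{-2/3})$ matrix-vector products. This matches a lower bound of Kornowski and Shamir [10]; see [11] for randomized lower bounds. The exponent $2/3$ in the convex $\ell_\infty$ case is therefore theirs, as is the idea of treating learned directions of the matrix exactly. They need only a bound on row norms, which is weaker than our spectral bound. What we add is a different algorithm that covers every Lipschitz convex $g$ with no logarithmic or dimensional loss, and a matching nonconvex lower bound for each symmetric norm.

Several other ideas are borrowed. Our outer loop and the use of a restarted accelerated dual method follow [1]. Objective value plus kinetic energy is a familiar potential for momentum methods [12], and charging exceptional coordinates to an energy recalls [13]. The hard instance uses zero chains and resisting rotations [14, 15], a smooth progress indicator in the spirit of [16], and the division of a path between $A$ and $\bar A$ from [2].

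## 3. Convergence and complexity analysis of Algorithm 1

Throughout this section, Assumption 1 holds and $0<\varepsilon^2\le L\Delta$.

### 3.1 Number of outer iterations

**Lemma 3.1.** Algorithm 1 stops within $37L\Delta/\varepsilon^2+1$ iterations and returns a $(\delta,\varepsilon)$-KKT point of (P).

*Proof.* Put $\bar u^0=0$ and $d_j=\|\bar u^{j+1}-\bar u^j\|$. The vector $2L(v^j-\bar u^{j+1})$ is a subgradient of $g(B\cdot+c)$ at $\bar u^{j+1}$, and $f$ is $L$-smooth. Hence

$$\begin{aligned}F(\bar u^{j+1})-F(\bar u^j)&\le\big\langle2L(u^j-\bar u^j)+\nabla f(\bar u^j)-\nabla f(u^j),\ \bar u^{j+1}-\bar u^j\big\rangle-\tfrac32Ld_j^2\\&\le3L\rho d_j-\tfrac32Ld_j^2.\end{aligned}$$

If the stopping test fails, then $d_j>4\rho$. The decrease is then at least $\frac34Ld_j^2\ge3L\rho d_j\ge12L\rho^2$. So there are at most $37L\Delta/\varepsilon^2$ such iterations, and their $d_j$ sum to at most $7\Delta/\varepsilon$.

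In the last iteration, $d_j\le8\rho\le\Delta/\varepsilon$. Thus $\bar u:=\bar u^{j+1}$ has norm at most $8\Delta/\varepsilon$. By (1.1), the point $\bar x=x^0+R\bar u$ satisfies $\|A\bar x+b\|\le\varepsilon$.

The optimality condition of (1.2) gives $\xi\in\nabla f_0(\bar x)+\bar A^\top\partial g(\bar A\bar x+\bar b)$ with

$$R\xi=\nabla f(\bar u)-\nabla f(u^j)+2L(u^j-\bar u).$$

Therefore $\|P\xi\|=\|PR\xi\|\le3L\cdot7\rho=\varepsilon$. Since $P\xi=\xi+A^\top\gamma$ for some $\gamma$, the point $\bar x$ is an $\varepsilon$-KKT point. The output is within $\delta$ of it. ∎

### 3.2 Number of inner iterations

Fix $v=v^j$ and put $H=B/\Lambda$, so that $\|H\|\le1$. After scaling, the dual of (1.2) is

$$\min_z\ D(z):=\tfrac12\|H^\top z\|^2+\phi(z),\qquad\phi(z):=\frac{2L}{\Lambda^2}\big(g^\star(z)-\langle Bv+c,z\rangle\big).$$

One product with $B$ makes $\phi$ known. Letting $t\to\infty$ in $t\langle y,z\rangle-g^\star(z)\le g(ty)\le g(0)+tG_k\|y\|_{(k)}$ shows that

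$$\langle y,z\rangle\le G_k\|y\|_{(k)}\qquad\text{for all }y\text{ and all }z\in\operatorname{dom}\phi.\tag{3.1}$$

In particular, $\operatorname{dom}\phi$ is bounded and $D$ has a minimizer $z^*$. Write $D^*=D(z^*)$. The solution of (1.2) is $\bar u=v-B^\top z^*/(2L)$, and $D(z)-D^*\ge\frac12\|H^\top(z-z^*)\|^2$. Hence

$$\Big\|v-\tfrac1{2L}B^\top z-\bar u\Big\|\le\frac{\Lambda}{2L}\sqrt{2(D(z)-D^*)}.\tag{3.2}$$

To *read row $i$* means to compute the $i$th row $h_i$ of $H$ and then $Hh_i$. This takes two products. Suppose the rows in $S$ have been read, and let $\Pi_S$ be the projector onto their span. Then $H\Pi_S$ is known. Two further products, which give $HH^\top\hat z$, determine the convex model

$$D_{S,\hat z}(z):=\phi(z)+\tfrac12\|H^\top\hat z\|^2+\langle HH^\top\hat z,z-\hat z\rangle+\tfrac12\|\Pi_SH^\top(z-\hat z)\|^2.$$

The matrix $(I-\Pi_S)H^\top$ annihilates vectors supported on $S$, so

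$$0\le D(z)-D_{S,\hat z}(z)=\tfrac12\|(I-\Pi_S)H^\top(z-\hat z)\|^2\le\tfrac12\|(z-\hat z)_{S^c}\|^2.\tag{3.3}$$

**Algorithm 2** (accelerated dual method with row reading).

*Input:* $z^0$, a bound $\Gamma>0$ on $D(z^0)-D^*$, and an integer $k\ge1$.

Set $r=\sqrt\Gamma/2$, $J=k+\lceil2G_k/r\rceil$, $m^0=0$ and $S_0=\emptyset$. For $t=0,\dots,J-1$:

1. Put $\hat z=z^t+m^t_{S_t^c}$ and compute
$$\tilde z^t\in\operatorname*{argmin}_z\ \big\{D_{S_t,\hat z}(z)+\tfrac12\|(z-\hat z)_{S_t^c}\|^2\big\}.$$
2. Put $e^t=(\hat z-\tilde z^t)_{S_t^c}$ and $\tilde m^t=m^t-e^t$. If $\|\tilde m^t\|\ge r$, return $\tilde z^t$.
3. Let $\theta_t$ be the largest $\theta\in(0,1]$ with $\|m^t-\theta e^t\|_\infty\le r/\sqrt k$. Set
$$(z^{t+1},m^{t+1})=(1-\theta_t)(z^t,m^t)+\theta_t(\tilde z^t,\tilde m^t).$$
4. Put $S_{t+1}=\{i:|m_i^{t+1}|=r/\sqrt k\}$ and read its new rows.

If the loop finishes, return $\sum_t\theta_t\tilde z^t/\sum_t\theta_t$.

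Step 3 is well defined because $e^t$ vanishes on $S_t$, while $|m_i^t|<r/\sqrt k$ outside $S_t$. The momentum of a read row is frozen, so the sets $S_t$ increase.

**Lemma 3.2.** Algorithm 2 reads fewer than $k$ rows. Its output $z$ satisfies $D(z)-D^*\le\frac78\Gamma$.

*Proof.* Step 1 gives $e^t\in\partial D_{S_t,\hat z}(\tilde z^t)$. With (3.3), this yields

$$D(\tilde z^t)-D(z)\le\tfrac12\|e^t\|^2+\langle e^t,\tilde z^t-z\rangle\qquad\text{for all }z.\tag{3.4}$$

Put $a^t=(\tilde z^t-z^t)_{S_t^c}$. Then $a^t=\tilde m^t_{S_t^c}$ and $e^t=m^t_{S_t^c}-a^t$. Consequently,

$$\tfrac12\|e^t\|^2+\langle e^t,a^t\rangle=\tfrac12\|m^t\|^2-\tfrac12\|\tilde m^t\|^2.\tag{3.5}$$

*Case 1: the algorithm returns in Step 2.* Taking $z=z^t$ in (3.4) and using (3.5) gives

$$D(\tilde z^t)+\tfrac12\|\tilde m^t\|^2\le D(z^t)+\tfrac12\|m^t\|^2.$$

This energy is convex in $(z,m)$, so the same inequality holds for $(z^{t+1},m^{t+1})$. By induction, all these energies are at most $D(z^0)$. The returned point therefore has gap at most $\Gamma-r^2/2=\frac78\Gamma$.

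*Number of rows.* Every accepted momentum has norm less than $r$, by convexity. Thus $|S_t|r^2/k<r^2$, so $|S_t|<k$.

*Case 2: the loop finishes.* Each step with $\theta_t<1$ reads a new row. Hence $W:=\sum_t\theta_t>J-k\ge2G_k/r$.

A coordinate outside $S_t$ was also unread at all earlier steps. On the support of $e^t$, we therefore have

$$\tilde z^t=z^0+\sum_{s<t}\theta_sa^s+a^t.$$

Take $z=z^*$ in (3.4), multiply by $\theta_t$, and sum. Using (3.5) and $\theta_te^t=m^t-m^{t+1}$, we obtain

$$\sum_t\theta_t\big(D(\tilde z^t)-D^*\big)\le\tfrac12r^2W+\sum_s\theta_s\langle a^s,m^{s+1}-m^J\rangle+\langle m^J,z^*-z^0\rangle.$$

The middle term is at most $2r^2W$. Since $\|m^J\|_{(k)}\le r$, the last term is at most $2G_kr\le r^2W$ by (3.1). By convexity, the returned average has gap at most $\frac72r^2=\frac78\Gamma$. ∎

**Theorem 3.3.** For any $\rho>0$, a point within distance $\rho$ of the solution of (1.2) can be computed with $O(N_g(\Lambda/(L\rho)))$ products with $B$ and $B^\top$.

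*Proof.* Comparing the norms gives $G_k\le G_{k'}\le\sqrt{k/k'}\,G_k$ for $k'\le k$. It follows that, for $0<\theta\le1$,

$$N_g(\theta t)\le1+\theta^{2/3}N_g(t),\qquad N_g(t)\ge\max\{1,(G_1t)^{2/3}\},\qquad N_g(t/\theta)\le N_g(t)/\theta.\tag{3.6}$$

For the first inequality, replace a minimizing $k$ by $\lceil\theta^{2/3}k\rceil$. For the second, use $G_k\ge G_1/\sqrt k$. The third is immediate.

Start at a minimizer of $\phi$. By (3.1), its norm is at most $G_1$, so its gap is at most $\Gamma=G_1^2/2$. Put $t=\Lambda/(L\rho)$. While $\Gamma>2/t^2$, run Algorithm 2 with a $k$ attaining $N_g(\Gamma^{-1/2})$, and then replace $\Gamma$ by $\frac78\Gamma$. At termination, (3.2) gives the required point.

Each run uses $O(N_g(\Gamma^{-1/2}))$ products. Number the runs backwards as $i=0,1,\dots$. Run $i$ has $\Gamma^{-1/2}\le(7/8)^{i/2}t$, so by (3.6) it costs $O(1+(7/8)^{i/3}N_g(t))$. The number of runs is $O(\log(2+G_1t))=O(N_g(t))$. Summing proves the claim. ∎

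### 3.3 Total number of oracle calls

**Theorem 3.4.** Algorithm 1, with the solver of Theorem 3.3, finds a $(\delta,\varepsilon)$-KKT point of (P) using

$$O\left(\kappa\log\Big(2+\frac{\kappa\sigma\Delta}{\varepsilon^2}\Big)\left[\frac{L\Delta}{\varepsilon^2}N_g\Big(\frac\Lambda\varepsilon\Big)+N_g\Big(\frac{\Lambda}{L\delta}\Big)\right]\right)$$

oracle calls. Without a constraint, the factor in front of the bracket is absent. If $\delta\ge\varepsilon^3/(L^2\Delta)$, the second term in the bracket is at most the first.

*Proof.* A product with $B$ or $B^\top$, or a gradient of $f$, costs $O(\kappa\log(2/\nu))$ calls. Without a constraint it costs one call. Now combine Lemma 3.1, Theorem 3.3 and the last inequality in (3.6). ∎

**Remark.** Step 1 of Algorithm 2 is an explicit convex program. Its objective is $\phi$ plus a quadratic whose Hessian is a diagonal matrix plus a matrix of rank less than $k$. It needs no further access to the data, but it may cost much more than one proximal mapping of $g$. Theorem 3.4 is therefore not a bound on arithmetic work.

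### 3.4 Oracle complexity matching a lower bound

**Theorem 3.5.** There is an absolute constant $c>0$ with the following property. Let $g$ be a symmetric norm with $G_1<\infty$. Let $L,\Delta,\Lambda>0$ and $\kappa\ge1$, and suppose $0<\varepsilon^2\le cL\Delta$ and $\delta\le c\sqrt{\Delta/L}$. For every deterministic algorithm, there is an instance of (P) with regularizer $g$, satisfying Assumption 1 for some $\sigma$, on which the algorithm needs at least

$$c\,\kappa\,\frac{L\Delta}{\varepsilon^2}\,N_g\Big(\frac\Lambda\varepsilon\Big)$$

calls to return a $(\delta,\varepsilon)$-KKT point. This remains true if the oracle also returns $f_0(x)$. For $\kappa=1$, the instance can be taken without a constraint.

The proof is in Appendix A. The two theorems match, up to the logarithm, for $\varepsilon^3/(L^2\Delta)\le\delta\le c\sqrt{\Delta/L}$. This range contains $\delta=\varepsilon$ once $\varepsilon$ is small.

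**Corollary 3.6.** Let $\varepsilon^2\le cL\Delta$, and let $\delta$ be in this range. For each regularizer in the table of Section 1.2, the worst-case deterministic complexity over all dimensions is of order $\kappa L\Delta\varepsilon^{-2}$ times the middle column, up to the logarithm in Theorem 3.4.

*Proof.* For $p\ge2$, the inequality $\|y\|_p\le\|y\|^{2/p}\|y\|_\infty^{1-2/p}$ is attained by vectors with $k$ equal nonzero entries. Thus $G_k=G_1k^{1/p-1/2}$. For the sum of the $s$ largest magnitudes, $G_k=G_1\min\{1,\sqrt{s/k}\}$. Minimizing over $k$ gives these entries of the table.

For $p<2$, the regularizer is $G_1\bar n^{1/2-1/p}\|\cdot\|_p$. The upper bound follows by taking $k=1$. The lower bound is proved in Appendix A.4. ∎

## 4. Conclusion

When the conditioning of $\bar A$ is unrestricted, the deterministic complexity of (P) depends on a symmetric regularizer exactly through its constants $G_k$. The two polyhedral examples of [1] lie at opposite ends of the possible range: $\varepsilon^{-3}$ for $\ell_1$ and $\varepsilon^{-8/3}$ for $\ell_\infty$. We have not determined whether the logarithm caused by the constraint is necessary. The lower bound is proved only for deterministic methods.

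## Appendix A. Proof of the lower bound

The instance is a chain of $T$ blocks, and each oracle call reveals at most one further coordinate. The main difficulty is that a norm such as $\ell_\infty$ penalizes only the worst block. We therefore design the smooth term so that its total force away from the common kernel of the two matrices is bounded independently of $T$.

### A.1 A hard instance

**The matrices.** For $K\ge1$, let $J_K\in\mathbb R^{(K+1)\times(K+2)}$ map $u$ to the successive differences of

$$(u_0/\sqrt K,\ u_1,\dots,u_K,\ u_{K+1}/\sqrt K).$$

Then $\|J_K\|\le2$. Its kernel is spanned by the unit vector $\omega_K=(1,K^{-1/2},\dots,K^{-1/2},1)/\sqrt3$. Taking partial sums shows that every $y$ has a preimage of norm at most $\sqrt{2K}\|y\|_1$. Hence

$$\|u\|\le\sqrt{2K}\,\|J_Ku\|_1\le2K\|J_Ku\|\qquad\text{for }u\perp\omega_K.\tag{A.1}$$

Let $J_0$ be the empty matrix with one column, and put $\omega_0=1$.

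Fix integers $K,\bar K\ge0$ and an even $T\ge2$. A *segment* has one coordinate for each column of $J_K$. A *block* has one segment for each column of $J_{\bar K}$. Concatenating $T$ blocks gives $\mathbb R^Q$, where $Q\ge T(K+1)(\bar K+1)$.

Let $A_0$ apply $J_K$ to every segment. Let $C$ contain, for each block, one row for each row of $J_{\bar K}$. The two entries of that row act on the last coordinate of one segment and the first coordinate of the next. Then $\|C\|\le2$.

Every row of $A_0$ or $C$ involves two consecutive coordinates $t,t+1$, and we label it $t$. No label occurs twice. We pad $C$ with zero rows so that its rows are labeled $1,\dots,Q$.

Put $\omega=\omega_{\bar K}\otimes\omega_K$, and let $\omega^i$ be its copy in block $i$. Both matrices annihilate $\omega^i$. Define

$$\mathcal W=\{w\in\ker A_0:\ w\perp\omega^i\text{ for all }i\}.$$

A block $w_i$ of $w\in\mathcal W$ has the form $a\otimes\omega_K$ with $a\perp\omega_{\bar K}$. If $\bar K=0$, then $\mathcal W=\{0\}$. Otherwise, since the end entries of $\omega_K$ are equal and at least $1/\sqrt3$, (A.1) gives

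$$\|(Cw)_{\text{block }i}\|_1\ge\|w_i\|/\sqrt{6\bar K}.\tag{A.2}$$

**The smooth term.** The first and last entries of $\omega$ are equal and at least $1/3$. Let $\alpha_i(x)$ and $\beta_i(x)$ be the first and last coordinates of block $i$, divided by this common entry. Put $s_i(x)=\langle\omega^i,x\rangle$. These three linear forms have norm at most $3$ and take the value $1$ at $\omega^i$.

Fix nondecreasing $C^\infty$ functions $\psi,\chi,\eta$ with compactly supported derivatives such that:

- $\psi=0$ on $(-\infty,0]$ and $\psi=1$ on $[1,\infty)$;
- $\chi'=5$ on $[-3,4]$;
- $\eta=0$ on $(-\infty,2]$ and $\eta'=1$ on $[3,6]$.

Define

$$q_i=\psi(\beta_i)\psi(s_i-4),\qquad\rho_i=q_i^2+\sum_{j<i}(1-q_j)^2,\qquad h_1=\sum_{i=1}^T\big(1-\psi(5\rho_i)\big)\chi(\alpha_i).$$

For $i<j$, we have $\rho_i+\rho_j\ge q_i^2+(1-q_i)^2\ge\frac12$. So the closed sets $\{\rho_i\le\frac15\}$ are disjoint, and locally at most one summand of $h_1$ is nonzero.

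On such a set, the gradient and Hessian of $\rho_i$ with respect to $q$ have norms at most $1$ and $2$. The functions $q_j$ depend on distinct blocks and have bounded first and second derivatives. The chain rule therefore gives an absolute constant $C_1$ with

$$|h_1|,\ \|\nabla h_1\|,\ \|\nabla^2h_1\|\le C_1.$$

Set

$$h_2=(C_1+8)\sum_{i=1}^T\psi(\beta_i)\eta(s_i),\qquad h=h_1+h_2,\qquad C_2=1+\tfrac14(C_1+1)^2.$$

Since $h_2$ is separable across blocks, there are absolute constants $L_0,C_0$ with $1+\|\nabla^2h\|\le L_0$ and $\sup h-h(0)\le C_0T$.

### A.2 Properties of the instance

**Lemma A.1.** If $x$ is supported on its first $t-1$ coordinates, then $\nabla h(x)$ is supported on the first $t$.

*Proof.* The gradients of $q_i$ and $\psi(\beta_i)\eta(s_i)$ vanish unless $\beta_i>0$. In that case, all of block $i$ lies within the first $t-1$ coordinates.

The remaining terms of $\nabla h$ are $(1-\psi(5\rho_i))\chi'(\alpha_i)\nabla\alpha_i$. Such a term is nonzero only if $i=1$ or $q_{i-1}>0$. The latter implies $\beta_{i-1}>0$. In either case, the first coordinate of block $i$ has index at most $t$. ∎

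**Lemma A.2.** Let $B_0=EC$ for some matrix $E$, and suppose that

$$g(B_0w)\ge6C_2\max_i\|w_i\|\qquad\text{for all }w\in\mathcal W.\tag{A.3}$$

Let $x^\perp$ be the component of $x$ orthogonal to $\ker A_0$, and assume $\|x^\perp\|\le\frac16$ and $g(B_0x^\perp)\le\frac12$. If

$$\xi=x-\nabla h(x)+B_0^\top z+A_0^\top\gamma,\qquad z\in\partial g(B_0x),\qquad\|\xi\|\le1,$$

then $s_i(x)>6$ for every $i$.

*Proof.* Decompose $x=\sum_is_i\omega^i+w+x^\perp$ orthogonally, with $w\in\mathcal W$.

*Step 1: every block of $w$ is small.* Since $s_i(w)=0$,

$$\langle\nabla h_2(x),w\rangle=(C_1+8)\sum_i\psi'(\beta_i(x))\,\eta(s_i)\,\beta_i(w).$$

A nonzero summand requires $\beta_i(x)<1$ and $s_i>2$. In that case $\beta_i(w)=\beta_i(x)-s_i-\beta_i(x^\perp)<0$. Hence $\langle\nabla h_2(x),w\rangle\le0$.

Because $g$ is a norm and $B_0\omega^i=0$,

$$\langle z,B_0w\rangle\ge g(B_0x)-g(B_0x^\perp)\ge g(B_0w)-1.$$

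Taking the inner product of $\xi$ with $w$ now gives

$$g(B_0w)\le1+(C_1+1)\|w\|-\|w\|^2\le C_2.$$

By (A.3), $\|w_i\|\le\frac16$. Thus $|\alpha_i(x)-s_i|\le1$ and $|\beta_i(x)-s_i|\le1$ for all $i$.

*Step 2: every $s_i$ exceeds $6$.* Write $\partial_i$ for the derivative along $\omega^i$. Taking the inner product of $\xi$ with $\omega^i$ gives

$$s_i-\partial_ih_1-\partial_ih_2\ge-1.\tag{A.4}$$

If $s_i\in[3,6]$, then $\beta_i\ge2$ and $\partial_ih_2=C_1+8$. The left side of (A.4) is then at most $-2$, which is impossible. So near $x$, each $q_i$ is identically $0$ (if $s_i<3$) or identically $1$ (if $s_i>6$).

Suppose some $s_i<3$, and take the first such $i$. Then $h_1=\chi(\alpha_i)$ near $x$. Since $\partial_ih_2\ge0$, the left side of (A.4) is at most $s_i-\chi'(\alpha_i)$. If $s_i<-2$, this is less than $-2$. If $-2\le s_i<3$, then $\chi'(\alpha_i)=5$, and it is again less than $-2$. Both cases contradict (A.4). ∎

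An arbitrary rotation of the rows need not preserve $g$. The next lemma hides the rows from the algorithm while keeping $g$ large.

**Lemma A.3.** Given $k$ and $Q$, there is a dimension $\bar n$ with the following property. As vectors $y_1,\dots,y_Q\in\mathbb R^{\bar n}$ arrive, one can choose orthonormal vectors $u_1,\dots,u_Q$, where $u_t$ depends only on $y_1,\dots,y_t$ and is orthogonal to them, such that

$$g\Big(\sum_ta_tu_t\Big)\ge\frac{G_k}{3\sqrt k}\sum_{t\in I}|a_t|\qquad\text{for all }a\in\mathbb R^Q\text{ and all }I\text{ with }|I|=k.\tag{A.5}$$

*Proof.* Choose a nonnegative, nonincreasing, finitely supported $\zeta$ with $\|\zeta\|_{(k)}\le1$ and $g(\zeta)\ge G_k/\sqrt2$. Put $\varphi'_j=\sqrt k\,\zeta_{(j-1)k+1}$. Then

$$\|\varphi'\|^2\le k\zeta_1^2+\|\zeta\|^2\le2.$$

After a permutation, $k$ disjoint copies of $\varphi'$ dominate $\sqrt k\,\zeta$. So $k$ disjoint copies of the unit vector $\varphi=\varphi'/\|\varphi'\|$ have $g$-norm at least $\sqrt k\,G_k/2$.

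For each $t\le Q$ and each $j\in\operatorname{supp}\varphi$, reserve a separate group of $2Q$ coordinates. Within this group, the vectors orthogonal to $y_1,\dots,y_t$ form a subspace of dimension at least $Q$. Its projector has trace at least $Q$, and hence a diagonal entry at least $\frac12$. Normalizing the corresponding column gives a unit vector $u_{t,j}$ in the subspace with an entry at least $1/\sqrt2$.

Set $u_t=\sum_j\varphi_ju_{t,j}$. These unit vectors have disjoint supports. By monotonicity and symmetry,

$$g\Big(\sum_ta_tu_t\Big)\ge\frac1{\sqrt2}\,g\big((|a_t|\varphi)_{t\in I}\big).$$

Averaging over the $k$ cyclic shifts of the copies does not increase $g$. It replaces each $|a_t|$ by $k^{-1}\sum_{t\in I}|a_t|$. This proves (A.5), since $2\sqrt2<3$. ∎

### A.3 Proof of Theorem 3.5

**Parameters.** Put $\lambda=L_0\varepsilon/L$ and $K=\lfloor\kappa/4\rfloor$. Let $T$ be the largest even integer with $C_0\varepsilon\lambda T\le\Delta$. For small enough $c$, we have $T\ge2$ and $T=\Theta(L\Delta/\varepsilon^2)$.

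Let $\bar K$ be the largest positive integer such that

$$\Lambda G_{\bar K+1}\ge90C_2\,\varepsilon\,(\bar K+1),\tag{A.6}$$

and put $\bar K=0$ if there is none. Taking $k=\bar K+2$ in the definition of $N_g$ gives $N_g(\Lambda/\varepsilon)\le(1+90C_2)(\bar K+2)$. Therefore

$$Q=\Omega\big(\kappa L\Delta\varepsilon^{-2}N_g(\Lambda/\varepsilon)\big).$$

It suffices to show that at least $Q/2$ calls are needed.

**The rotated instance.** Take $d=3Q$, the initial point $0$, and $b=0$, $\bar b=0$. For $X\in\mathbb R^d$, define

$$f_0(X)=\varepsilon\lambda\Big(\tfrac12\|X/\lambda\|^2-h(V^\top X/\lambda)\Big),\qquad\bar A=\tfrac\Lambda2UCV^\top,\qquad A=\tau\big(ZA_0V^\top+Z'V'^\top\big).$$

Here $[V\ V']\in\mathbb R^{3Q\times2Q}$ has orthonormal columns, and $[Z\ Z']$ is a square orthogonal matrix. Each of $V,V',Z'$ has $Q$ columns. The columns of $U$ come from Lemma A.3 with $k=\bar K+1$. Fix $\tau>0$ so large that

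$$\frac{2K\varepsilon}{\tau\lambda}\le\min\Big\{\frac16,\frac{\varepsilon}{2\Lambda G_1}\Big\}.\tag{A.7}$$

For every such choice, $f_0$ is $L$-smooth, $\|\bar A\|\le\Lambda$, and $F_0(0)-\inf F_0\le C_0\varepsilon\lambda T\le\Delta$. By (A.1), $A$ has full row rank and condition number at most $\max\{1,4K\}\le\kappa$. Thus Assumption 1 holds. If $K=0$, the constraint may be deleted throughout.

**Location of the KKT points.** Let $X$ be an $\varepsilon$-KKT point. Put $x=V^\top X/\lambda$ and $B_0=\frac{\Lambda}{2\varepsilon}UC$. If $\bar K\ge1$, then (A.2), (A.5) and (A.6) give, for $w\in\mathcal W$ and each $i$,

$$g(B_0w)\ge\frac{\Lambda}{2\varepsilon}\cdot\frac{G_k}{3\sqrt k}\cdot\frac{\|w_i\|}{\sqrt{6k}}\ge\frac{\Lambda G_k}{15\varepsilon k}\|w_i\|\ge6C_2\|w_i\|.$$

So (A.3) holds. It is trivial when $\bar K=0$.

The inequality $\|AX\|\le\varepsilon$ implies $\|A_0x\|\le\varepsilon/(\tau\lambda)$. By (A.1) and (A.7), $x^\perp$ satisfies both bounds in Lemma A.2. Multiplying the stationarity residual by $V^\top/\varepsilon$ gives the vector $\xi$ of that lemma. We conclude that

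$$s_i(V^\top X)>6\lambda\qquad\text{for all }i.\tag{A.8}$$

**The resisting oracle.** We choose the columns in $Q$ rounds. On receiving the query $(X_t,y_t,z_t)$, proceed as follows.

1. Choose column $t$ of $V$ and of $V'$ orthogonal to each other, to their earlier columns, and to $X_1,\dots,X_t$. This is possible because $d=3Q$.
2. Choose column $t$ of $U$ by Lemma A.3.
3. Choose column $t$ of $Z'$ orthogonal to the columns of $[Z\ Z']$ already chosen, so that together with them it spans a space containing $z_t$.
4. If $A_0$ has a row labeled $t$, choose the corresponding column of $Z$ orthogonal to all chosen columns of $[Z\ Z']$.

Whatever the later choices are, the vectors $V^\top X_t$, $V'^\top X_t$, $U^\top y_t$ and $Z^\top z_t$ are supported on labels less than $t$. The vector $Z'^\top z_t$ is supported on labels at most $t$. Row $j$ of $A_0$ or $C$ involves only coordinates $j,j+1$. Together with Lemma A.1, this shows that the answer to query $t$, including $f_0(X_t)$, depends only on columns chosen by round $t$. All answers are therefore consistent with the final instance.

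Suppose the algorithm stops after fewer than $Q/2$ calls. Treat its output $\hat X$ as the next query, and finish the construction with zero queries. Then $V^\top\hat X$ vanishes on the last $T/2$ blocks. By (A.8), the distance from $\hat X$ to every $\varepsilon$-KKT point exceeds

$$6\lambda\sqrt{T/2}=\Omega\big(\sqrt{\Delta/L}\big).$$

This is larger than $\delta$ when $c$ is small enough. ∎

### A.4 The $\ell_p$ regularizers with $1\le p<2$

Kashin's theorem [17] gives an absolute constant $c_0>0$ such that, for every even $\bar n$, some subspace of $\mathbb R^{\bar n}$ of dimension $\bar n/2$ satisfies $\|y\|_1\ge c_0\sqrt{\bar n}\,\|y\|$ for all its elements $y$.

Take $\bar n=4Q$. Choose each unit vector $u_t$ in this subspace, orthogonal to $y_1,\dots,y_t$ and to $u_1,\dots,u_{t-1}$. For $g=G_1\bar n^{1/2-1/p}\|\cdot\|_p$ and $|I|=k$, Hölder's inequality gives

$$g\Big(\sum_ta_tu_t\Big)\ge\frac{G_1}{\sqrt{\bar n}}\Big\|\sum_ta_tu_t\Big\|_1\ge c_0G_1\|a\|\ge\frac{c_0G_1}{\sqrt k}\sum_{t\in I}|a_t|.$$

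This is (A.5) with $3c_0G_1$ in place of $G_k$. Make the same replacement in (A.6). Then $\bar K+1=\Omega(1+G_1\Lambda/\varepsilon)$, and the argument of Appendix A.3 yields the lower bound

$$\Omega\Big(\kappa\,\frac{L\Delta}{\varepsilon^2}\Big(1+\frac{G_1\Lambda}{\varepsilon}\Big)\Big).$$

This completes the proof of Corollary 3.6. ∎
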